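# An Exact Separation Principle for Mapping, and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks whether a robot can estimate a map so that the probability law of its estimates is exactly the same under every control policy, and what accuracy this costs. The environment consists of independent cells with \(D\) states, redrawn at each time step. The robot knows its pose, a policy may select any of finitely many poses, and each pose has a known invertible sensor matrix. It is shown that such estimators exist. Their optimal asymptotic mean square error, in the local minimax sense, is \(V/t\), where \(V\) is the least trace of a matrix dominating the inverse Fisher information of every pose. One randomized estimator attains this constant at every map, while its law is exactly independent of the policy at all finite times. For the worst families of reliable sensors, \(V\) grows linearly in \(D\) with an explicit slope, whereas the unconstrained optimum stays bounded. For these families, removing the influence of the policy one reading at a time is equivalent to local differential privacy. For large \(D\), doing so loses a further factor between two and four in worst-case error.

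## I. INTRODUCTION

This paper concerns the non-Bayesian model of simultaneous planning, localization and mapping (SPLAM) introduced in [1], in the case of perfect pose information. Each cell of the environment has an unknown stationary distribution and is read through a noisy sensor whose error matrix depends on the pose. In [1], two stochastic approximation schemes, E1 and E2, are proposed for estimating these distributions. Under a "reliable sensor" assumption, their convergence does not depend on the control policy, and this is likened to the Separation Principle of linear control. It is also emphasized that the cells can be estimated separately, without tracking correlations.

The classical principle gives more than convergence. In a linear Gaussian system, the error of the Kalman filter has the same law whatever the controller does [2], so the filter can be evaluated before a controller has been chosen. In mapping, the controller decides which sensor matrix is used, and the law of the error ordinarily depends on that decision. It is therefore natural to ask whether some other mapper has the classical property. Following Feldbaum's term for systems in which control does not affect learning [3], such a mapper is called *neutral*.

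In control theory, the absence of a dual effect is usually studied as a property of a system and its Bayes filter [3]–[5]. Here it is imposed on the estimator, in a system that lacks it. In statistics, the effect of adaptive sampling can be removed asymptotically by debiasing or reweighting [6]–[8], and exact randomization tests are available when the sampling rule is known [9]. A neutral mapper has to remove this effect exactly, at every sample size, without knowing the rule.

The main result, Proposition 2, determines the optimal asymptotic accuracy of neutral mappers for every finite family of invertible sensors. The lower bound is short, and most of the work is in attaining it exactly. Adding Gaussian noise can equalize the covariances produced by different poses, but it leaves differences in the laws themselves. These differences are cancelled here by a correction that is small on every possible record, including records far from typical. It is also shown that neutrality is precisely what keeps the estimates of different cells independent under all policies. Finally, the price of neutrality is evaluated for the worst reliable sensors.

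Section II recalls an information inequality, and Section III formulates the problem. Section IV presents the optimal mapper and its consequence for planning. Reliable sensors are treated in Section V, and related work is discussed in Section VI. The longer proofs are in the Appendix.

## II. PRELIMINARIES

Let \(D\ge2\), let \(\mathcal P\subset\mathbb R^D\) be the probability simplex, and let \(H=\{v:\sum_i v_i=0\}\). The Euclidean norm is \(|\cdot|\), and \(e_1,\dots,e_D\) is the standard basis. Covariances, Fisher matrices and derivatives are regarded as operators on \(H\). The notation \(\Sigma\succeq\Sigma'\) means that \(\Sigma-\Sigma'\) is positive semidefinite. Open subsets of \(\mathcal P\) are relatively open. The constant \(C\) may change from line to line.

The matrix van Trees inequality [10], [11] is used in the following form. Suppose that an observation takes finitely many values, with probabilities that are positive and smooth on the interior of \(\mathcal P\), and has Fisher matrix \(\mathcal I(p)\). Let \(\lambda\) be a smooth prior density with compact support in that interior and finite Fisher matrix \(\mathcal I_\lambda\). Then every estimator \(\hat P\), randomized or not, satisfies

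\[
\int E_p[(\hat P-p)(\hat P-p)^T]\,d\lambda\ \succeq\ \Big(\int\mathcal I\,d\lambda+\mathcal I_\lambda\Big)^{-1}. \tag{1}
\]

## III. MODELING AND PROBLEM FORMULATION

### A. The Environment and Its Observation

There are \(M\) cells and a set \(S\) of \(N\) poses. The cell index is suppressed when only one cell is involved. At time \(t\), the state \(q_t\) of a cell is drawn afresh from an unknown \(p\in\mathcal P\). The robot, at the known pose \(s_t\), obtains a reading \(Y_t\in\{1,\dots,D\}\) with

\[
\Pr(Y_t=j\mid q_t=i,\ s_t=s)=(A_s)_{ji}.
\]

Given the past and the current pose, different cells and their readings are independent. The following is assumed throughout.

**A 1.** The column-stochastic matrices \(A_s\) are known and invertible.

Let \(\mathcal F_t\) contain all poses, readings and random numbers up to time \(t\), and put \(X_t=A_{s_t}^{-1}e_{Y_t}\). The coordinates of \(X_t\) sum to one, and

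\[
E_p[X_t\mid\mathcal F_{t-1},s_t]=p,\qquad \operatorname{Cov}_p[X_t\mid\mathcal F_{t-1},s_t]=\Sigma_{s_t}(p), \tag{2}
\]

where

\[
\Sigma_s(p)=A_s^{-1}\operatorname{diag}(A_sp)A_s^{-T}-pp^T .
\]

The first identity in (2) is a form of Lemma 1 of [1]. For interior \(p\), the usual multinomial calculation shows that \(\Sigma_s(p)^{-1}\) is the Fisher matrix of one reading from pose \(s\).

### B. Policies and Mappers

A *policy* is any rule, possibly randomized, for choosing \(s_t\in S\) on the basis of \(\mathcal F_{t-1}\). Every Markov motion model driven by a non-anticipative controller gives such a rule, so the constructions below apply to every motion model. The lower bounds use only the \(N\) *parked* policies \(s_t\equiv s\).

A *mapper* for a cell produces estimates \(\hat P_t\in\mathcal P\) from the record \(h_t=(s_j,Y_j,\omega_j)_{j\le t}\). Here the \(\omega_j\) are fresh uniform random numbers, drawn independently for each cell. The mapper is not told the policy.

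### C. Problem Formulation

**Definition.** A mapper is *neutral* if, for every \(p\), the law of the whole sequence \((\hat P_t)_{t\ge1}\) is the same under all policies.

Consider E1 with step sizes \(1/t\), an interior \(p\), and a robot parked at \(s\). The estimate eventually coincides with the average of the \(X_t\), and so has asymptotic covariance \(\Sigma_s(p)\). Thus E1 is not neutral if two of these matrices differ.

Since all cells are read from the same poses, even separately computed estimates can be statistically dependent. Excluding this turns out to be the same requirement as neutrality.

**Proposition 1.** (a) If every cell uses a neutral mapper, then the sequences of estimates of the \(M\) cells are mutually independent under every policy.

(b) Conversely, let one mapper be run on two cells having the same sensors and the same distribution \(p\). If the two sequences of estimates are independent for every \(p\) and every policy, then the mapper is neutral.

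**Proof.** See Appendix.

The problem is to find the smallest mean square error compatible with neutrality. Define

\[
V(p)=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq\Sigma_s(p)\text{ for all }s\in S\},\qquad V_0(p)=\max_s\operatorname{tr}\Sigma_s(p). \tag{3}
\]

The function \(V\) is Lipschitz, because \(\Sigma_s(p)\preceq\Sigma_s(p')+C|p-p'|I\). Both \(\sum_s\Sigma_s(p)\) and \(V_0(p)I\) are feasible in (3), and hence

\[
V_0(p)\le V(p)\le\min(N,D-1)\,V_0(p). \tag{4}
\]

## IV. NEUTRAL MAPPING AND PLANNING

### A. The Mapping Algorithm

A randomized statistic of a block of consecutive poses and readings is called neutral if its conditional law, given everything before the block, depends only on \(p\). Suppose that such statistics are applied to successive blocks, each statistic being chosen on the basis of earlier outputs. The sequence of outputs then has a law that is independent of the policy.

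**Lemma 1.** There is a bounded neutral statistic of one reading whose mean is \(p\).

**Proof.** Enclose the finitely many values of \(X_t\) in a simplex with vertices \(v_1,\dots,v_D\) in the hyperplane \(\sum_i x_i=1\). Output \(v_i\) with probability equal to the \(i\)th barycentric coordinate of \(X_t\). These coordinates are affine functions. By (2), the conditional probability of \(v_i\) is therefore the \(i\)th barycentric coordinate of \(p\). ∎

This statistic is generally inefficient. The next lemma, which is the key step, shows that long blocks can reach the value \(V\) at any prescribed map.

**Lemma 2.** For every \(p_0\in\mathcal P\) and \(\eta>0\), there are a block length \(L\) and a neutral statistic \(\zeta\) of \(L\) readings with the following properties. It takes finitely many values in \(H\), with probabilities that are polynomials in \(p\). Its mean \(\mu(p)=E_p\zeta\) has an invertible derivative at \(p_0\), and

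\[
L\operatorname{tr}\big[\mu'(p_0)^{-1}\operatorname{Cov}_{p_0}(\zeta)\,\mu'(p_0)^{-T}\big]<V(p_0)+\eta. \tag{5}
\]

**Proof.** See Appendix.

**Estimator EN:** Divide time into stages of lengths \(n_j=j^4\). Stage \(j\) proceeds as follows.

1. Apply Lemma 1 to the first \(\lceil n_j^{3/4}\rceil\) readings of the stage. Let \(\tilde p\) be the projection onto \(\mathcal P\) of the average output.
2. Select from a finite list a statistic of Lemma 2 whose point \(p_0\) is close to \(\tilde p\). Apply it to as many blocks as fit in the rest of the stage, and let \(\bar\zeta\) be the average output.
3. Set \(U_j=\tilde p+\mu'(\tilde p)^{-1}(\bar\zeta-\mu(\tilde p))\).

The estimate \(\hat P_t\) is the projection onto \(\mathcal P\) of \(\sum n_jU_j/\sum n_j\), where the sums run over the completed stages. The lists, and the treatment of the first few stages, are specified in the Appendix.

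### B. Convergence Analysis

**Proposition 2 (exact separation).** Let A 1 hold.

(a) Estimator EN is neutral, converges to \(p\) with probability one, and satisfies

\[
\limsup_{t\to\infty}\ \sup_{p\in\mathcal P}\ \big(t\,E_p|\hat P_t-p|^2-V(p)\big)\le0. \tag{6}
\]

(b) For every neutral mapper and every nonempty open \(O\subset\mathcal P\),

\[
\liminf_{t\to\infty}\ \sup_{p\in O}\ \big(t\,E_p|\hat P_t-p|^2-V(p)\big)\ge0. \tag{7}
\]

(c) If neutrality is dropped and the error is maximized over policies, then the optimal constant, in the sense of (6) and (7), is \(V_0(p)\).

**Proof.** See Appendix.

Relative to the best worst-policy guarantee, the price of neutrality is thus exactly \(V/V_0\). By (4), this ratio equals one when \(D=2\). For binary occupancy maps, exact separation is asymptotically free in this sense.

### C. Planning

Let \(\mathbf p\) collect the distributions of all cells. For a finite motion model with transition probabilities \(\Pr(r\mid s,u)\) and discount factor \(\beta<1\), the certainty-equivalent planner of [1] substitutes the estimated map into the equation \(J=\mathcal T_{\mathbf p}J\), where

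\[
(\mathcal T_{\mathbf p}J)(s)=\sum_Q\mathbf p(Q)\min_u\Big[\bar c_{\mathbf p}(s,Q,u)+\beta\sum_r\Pr(r\mid s,u)J(r)\Big].
\]

Here \(Q\) is the joint state of the cells, \(\mathbf p(Q)\) is its product probability, and the expected one-step cost \(\bar c_{\mathbf p}\) is a polynomial in \(\mathbf p\).

**Corollary 1.** If every cell uses EN, then the sequence of estimated cost-to-go functions has the same law under every policy. It converges to the true cost-to-go with probability one, with mean square error \(O(1/t)\).

**Proof.** The operator \(\mathcal T_{\mathbf p}\) is a \(\beta\)-contraction and is Lipschitz in \(\mathbf p\) on bounded sets. Its fixed point is therefore a Lipschitz function of \(\mathbf p\). Apply Propositions 1(a) and 2(a). ∎

In particular, for any given map, the finite-time error distribution of these cost-to-go estimates in closed loop can be found by simulating a parked robot.

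## V. RELIABLE SENSORS

### A. The Price of Neutrality

Fix \(\alpha\in(1/2,1)\). As in [1], a sensor is *reliable* if all its diagonal entries are at least \(\alpha\). Such a matrix is strictly diagonally dominant by columns, and so is invertible. Put

\[
\kappa=\frac{\alpha}{1-\alpha},\qquad R^2=\frac{\kappa^2+1}{(\kappa-1)^2},\qquad \Lambda=\frac{R^2}{\kappa}.
\]

For \(j\ne k\), let \(A^{jk}\) be the sensor that is correct with probability \(\alpha\), and otherwise misreads state \(j\) as \(k\) and every other state as \(j\).

**A 2.** Every \(A_s\) is reliable, and each of the \(D(D-1)\) matrices \(A^{jk}\) occurs at some pose.

**Proposition 3.** Let A 2 hold. Then, for every \(p\in\mathcal P\), \(V_0(p)\le R^2\) and

\[
(D-1)\Big(1-\frac1{DR^2}\Big)^2\Lambda\ \le\ V(p)\ \le\ \big(\sqrt{D-1}+\sqrt2\big)^2\Lambda+1. \tag{8}
\]

The upper bounds on \(V_0\) and \(V\) require only reliability.

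**Proof.** See Appendix.

For fixed \(\alpha\), it follows that \(V(p)=\Lambda D+O(\sqrt D)\), uniformly over all maps, including deterministic ones. Reliability thus guarantees an error constant free of \(D\) for ordinary mappers, but not for neutral ones. For fixed \(D\), the ratio \(V/V_0\) tends to \(D-1\) as \(\alpha\downarrow1/2\). Hence the factor \(D-1\) in (4) cannot be improved.

### B. Processing One Reading at a Time

Recursive schemes such as E2 use each reading once and discard it. Call a mapper *one-step neutral* if it operates as follows. At each time it draws a symbol from a finite alphabet, with probabilities depending on \((s_t,Y_t)\) and the earlier symbols. It keeps only the symbols, and the law of the symbol sequence is independent of the policy. Lemma 1 gives an example.

Given the earlier symbols, let \(T_s\) be the stochastic matrix that converts a reading at pose \(s\) into a symbol. On every symbol history that can occur, neutrality says that \(T_sA_sp\) is independent of \(s\) for all interior \(p\). Equivalently, the channel \(B=T_sA_s\) from the true state to the symbol is independent of \(s\).

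**Proposition 4.** Let A 2 hold.

(a) A stochastic matrix \(B\) can be written as \(T_sA_s\), with \(T_s\) stochastic, for every \(s\) if and only if

\[
B_{zk}\le\kappa B_{zj}\quad\text{for all }z,j,k. \tag{9}
\]

That is, \(B\) must be \((\log\kappa)\)-locally differentially private.

(b) For every one-step neutral mapper and every neighborhood \(O\) of the uniform distribution,

\[
\liminf_{t\to\infty}\ \sup_{p\in O}\ t\,E_p|\hat P_t-p|^2\ \ge\ \frac{(D-1)^2}{D}\,\frac{4\kappa}{(\kappa-1)^2}. \tag{10}
\]

**Proof.** See Appendix.

By part (a), the private scheme of Ye and Barg [12] can be implemented as a one-step neutral mapper. Its worst-case constant is

\[
\frac{(D-1)^2}{D(\kappa-1)^2}\min_{1\le k<D}\frac{(k\kappa+D-k)^2}{k(D-k)},
\]

which is asymptotic to the right side of (10) as \(D\to\infty\). Together with (8), this shows that the ratio of the best one-step worst-case constant to that of EN tends to

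\[
\frac{4\kappa^2}{\kappa^2+1}\in(2,4).
\]

Since \(V\le(D-1)R^2\), there is also a strict gap for every \(D\ge3\) when \(\alpha\) is close enough to \(1/2\). In these regimes, an optimal neutral mapper has to process readings jointly.

## VI. RELATION TO PREVIOUS WORK

In Blackwell's terminology [13], the output of a neutral mapper is a common garbling of the experiments generated by all policies. Gaussian shift experiments are ordered by their covariance matrices [14], which suggests the formula (3). A semidefinite program of the same form occurs in quantum detection [15]. Gaussian approximation by itself, however, gives only approximate equality of laws. Exact garbling in large samples has been studied for experiments with two parameter values [16], whereas Proposition 2 involves a continuum of maps and all feedback policies at once. No earlier result attaining (3) with exact invariance is known to the author.

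Several tools are borrowed. Replacing a complex exponential by a product of affine factors is McLeish's device for martingale central limit theorems [17]. The auxiliary statistics in Lemma 2 are Hoeffding's U-statistics [18]. A pilot estimate followed by a locally tuned measurement is used in quantum state estimation, where joint measurements likewise outperform individual ones [19].

For binary inputs, the sufficiency in Proposition 4(a) amounts to the known fact that private channels are garblings of randomized response [20]. Given part (a), the bound (10) is essentially known from work on privacy [12], [21], and its short proof is included for completeness.

Two limitations should be noted. The optimality of EN is asymptotic: its block lengths and computational cost are not bounded here. Also, if the motion model prevents the robot from holding a pose, then invariance over the remaining policies is a weaker requirement, and the lower bounds need not apply to it.

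## APPENDIX

### A. Proof of Proposition 1

Fix \(p\), a horizon \(T\), and a bounded measurable function \(g\) of \((\hat P_1,\dots,\hat P_T)\), regarded as a function of \(h_T\). For a function \(\phi\) of a record, let

\[
(K_s\phi)(h)=\sum_y(A_sp)_y\int_0^1\phi(h,s,y,\omega)\,d\omega .
\]

Let \(\nu\) be the law of the record when the poses are independent and uniform. For \(\phi\ge0\), every policy satisfies \(E\phi(h_t)\le\sum_sE(K_s\phi)(h_{t-1})\). Iteration gives \(E\phi(h_t)\le N^t\int\phi\,d\nu\). Thus \(\nu\)-null sets of finite records are null under every policy.

Fix a pose \(s^0\), and define \(g_T=g\) and \(g_{t-1}=K_{s^0}g_t\). Consider the condition

\[
K_sg_t=g_{t-1}\quad\nu\text{-a.e., for all }s\text{ and all }t\le T. \tag{11}
\]

Suppose that (11) holds for a function \(g^k\) of each cell \(k\). By the conditional independence of the cells, \(\prod_kg^k_t(h^k_t)\) is then a martingale under every policy. Hence \(E\prod_kg^k=\prod_kg^k_0\). So if (11) holds for all \(T\) and \(g\), both neutrality and independence follow. It remains to derive (11) from the hypothesis of each part.

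Suppose that (11) fails, and let \(t\) be the last time at which it does. Then \(E[g\mid\mathcal F_t]=g_t(h_t)\) under every policy. There are also a pose \(s\) and a set \(\mathcal B\) of positive \(\nu\)-measure on which \(K_sg_t-g_{t-1}\) is nonzero and of one sign.

Let the policy \(\pi\) use uniform poses before time \(t\), and the pose \(s^0\) from then on. Let \(\pi'\) agree with \(\pi\), except that it uses \(s\) at time \(t\) on an event \(\mathcal E\in\mathcal F_{t-1}\). Then

\[
c:=E^{\pi'}g-E^{\pi}g=E^\pi\big[(K_sg_t-g_{t-1})(h_{t-1})\,1_{\mathcal E}\big].
\]

The choice \(\mathcal E=\{h_{t-1}\in\mathcal B\}\) gives \(c\ne0\), which contradicts neutrality. This proves (a).

For (b), let \(\mathcal E\) be the event that the records of both cells lie in \(\mathcal B\). It has positive probability, because given the uniform poses the two records are independent and identically distributed. By symmetry, the means of \(g^1\) and \(g^2\) change by the same amount \(c\neq0\). By hypothesis, their covariance vanishes under both \(\pi\) and \(\pi'\). Under the policy that tosses a fair coin between these two, the covariance is therefore \(c^2/4\ne0\), a contradiction. ∎

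### B. Proof of Lemma 2

All expectations over the readings are conditional on the past before the block, and the policy is arbitrary. Choose a positive definite \(\Sigma\) such that \(\Sigma\succeq\Sigma_s(p_0)\) for all \(s\) and \(\operatorname{tr}\Sigma<V(p_0)+\eta\). The block consists of \(m\) main readings, indexed by \(t=1,\dots,m\), followed by \(n\) auxiliary readings.

**Step 1: the auxiliary readings.** For every \(\delta\in(0,1)\), there are an integer \(n\), a polynomial \(\chi\) with \(1-\delta<\chi(p_0)<1\), and statistics \(w\in[0,1]\) and \(w'\in H\) of the auxiliary readings, such that

\[
|w'|\le\delta,\qquad E_p[w\mid\mathcal F_m]=\chi(p),\qquad E_p[w'\mid\mathcal F_m]=\chi(p)(p-p_0). \tag{12}
\]

To see this, let \(K\) be the convex hull of the possible values of \(X_t\). By (2), it contains \(\mathcal P\). Polynomial approximation of a narrow positive bump at \(p_0\) gives \(\chi\) with \(\chi(p_0)>1-\delta\) and

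\[
0<\chi(x)<1,\qquad |x-p_0|\,\chi(x)<\delta\qquad(x\in K).
\]

Any polynomial \(F\) of degree at most \(r\) can be written as \(F(x)=\tilde F(x,\dots,x)\), with \(\tilde F\) affine in each of its \(r\) arguments. Average \(\tilde F(X_{t_1},\dots,X_{t_r})\) over all tuples of distinct auxiliary times. Applying (2) at the latest time first, and continuing backward, shows that this average has conditional mean \(F(p)\).

The average over all tuples, distinct or not, is \(F(\bar X)\), where \(\bar X\in K\) is the mean of the auxiliary \(X_t\). The two averages differ by \(O(1/n)\), uniformly over records. Apply this construction to \(\chi(x)\) and to \(\chi(x)(x-p_0)\), and take \(n\) large. This gives (12), with \(n\) independent of \(m\).

**Step 2: exact cancellation.** Fix \(\xi\in H\). In this step \(i=\sqrt{-1}\), and the constants may depend on \(\xi\) but not on \(m\), \(n\) or \(\delta\). For \(t\le m\), define

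\[
a_t=\exp\Big(\frac{i\,\xi\cdot(X_t-p_0)}{\sqrt m}-\frac{\xi^T(\Sigma-\Sigma_{s_t}(p_0))\xi}{2m}\Big),
\]

\[
b_t=b_\xi(X_t),\qquad b_\xi(x)=1+\frac{i\,\xi\cdot(x-p_0)}{\sqrt m}-\frac{\xi^T\Sigma\xi}{2m}.
\]

Then \(|a_t|\le1\) and \(|b_t|^2\le1+C/m\). Since \(b_\xi\) is affine, \(E_p[b_t\mid\mathcal F_{t-1},s_t]=b_\xi(p)\). Taylor expansion gives, uniformly,

\[
a_t-b_t=\frac{\xi^T\Sigma_{s_t}(p_0)\xi-(\xi\cdot(X_t-p_0))^2}{2m}+O(m^{-3/2}).
\]

The conditional mean of \(a_t-b_t\) is affine in \(p\). By (2), the leading term has conditional mean zero at \(p=p_0\). Therefore

\[
E_p[a_t-b_t\mid\mathcal F_{t-1},s_t]=c_t+c_t'\cdot(p-p_0),\qquad |c_t|\le Cm^{-3/2},\quad|c_t'|\le Cm^{-1}, \tag{13}
\]

where \(c_t\) and \(c'_t\) are known functions of \(s_t\).

Write \(a_{<t}=a_1\cdots a_{t-1}\) and \(b_{>t}=b_{t+1}\cdots b_m\), and define

\[
Z_\xi=w\prod_{t=1}^ma_t-\sum_{t=1}^ma_{<t}\,(c_tw+c'_t\cdot w')\,b_{>t}.
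\]

Since \(|a_{<t}b_{>t}|\le C\), the bounds in (12) and (13) give

\[
\Big|Z_\xi-w\prod_ta_t\Big|\le C(m^{-1/2}+\delta)\quad\text{on every record.} \tag{14}
\]

To compute \(E_pZ_\xi\), first condition on \(\mathcal F_m\). By (12), this replaces \(w\) by \(\chi(p)\), and it replaces \(c_tw+c'_t\cdot w'\) by \(\chi(p)(c_t+c'_t\cdot(p-p_0))\). Next, \(E_p[b_{>t}\mid\mathcal F_t]=b_\xi(p)^{m-t}\) is nonrandom. Hence (13) implies

\[
E_p\big[a_{<t}(c_t+c'_t\cdot(p-p_0))b_{>t}\big]=E_p\big[a_{<t}(a_t-b_t)b_{>t}\big].
\]

Finally, \(\sum_ta_{<t}(a_t-b_t)b_{>t}=\prod_ta_t-\prod_tb_t\). It follows that

\[
E_pZ_\xi=\chi(p)\,b_\xi(p)^m\quad\text{for every }p\text{ and every policy.} \tag{15}
\]

**Step 3: a trigonometric quantizer.** Let \(G\) be a centered Gaussian vector in \(H\) with covariance \(\Sigma\). There are points \(z_1,\dots,z_\ell\in H\) and nonnegative trigonometric polynomials \(f_1,\dots,f_\ell\) with sum one for which

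\[
\sum_jE\big[f_j(G)\,|z_j-G|^2\big] \tag{16}
\]

is arbitrarily small.

Indeed, partition a large centered cube into small cubes with centers \(z_j\), and extend their indicators periodically. For these indicators, (16) is small because the mesh is fine and the tails of \(G\) are Gaussian. Their Fejér means are nonnegative, sum to one, and converge to the indicators away from the cube boundaries. Dominated convergence gives the claim.

Using Gaussian integration by parts, put

\[
\Psi=\sum_jz_j\,E\nabla f_j(G)^T=\sum_jz_j\,E[f_j(G)G^T]\,\Sigma^{-1},\qquad \Gamma=\sum_jz_jz_j^T\,Ef_j(G).
\]

As (16) tends to zero, the Cauchy–Schwarz inequality gives \(\Psi\to I\) and \(\Gamma\to\Sigma\). Fix the \(z_j\) and \(f_j\) so that \(\Psi\) is invertible and

\[
\operatorname{tr}(\Psi^{-1}\Gamma\Psi^{-T})<V(p_0)+\eta. \tag{17}
\]

**Step 4: the statistic.** Write \(f_j(x)=\sum_\xi\hat f_j(\xi)e^{i\xi\cdot x}\), a finite sum, and let

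\[
F_j=\operatorname{Re}\sum_\xi\hat f_j(\xi)Z_\xi.
\]

For a fixed record, the function \(\xi\mapsto\prod_ta_t\) is the characteristic function of a Gaussian law with covariance \(\Sigma-m^{-1}\sum_t\Sigma_{s_t}(p_0)\succeq0\). The numbers \(\phi_j=\sum_\xi\hat f_j(\xi)\prod_ta_t\) are the integrals of the \(f_j\) under this law, and so they form a probability vector.

Take \(m\ge\delta^{-2}\). By (14), \(|F_j-w\phi_j|\le\tau:=C\delta\) on every record, with \(C\) independent of \(m\) and \(\delta\). The numbers

\[
\frac{F_j+\tau}{1+2\ell\tau},\qquad j=1,\dots,\ell,
\]

are therefore nonnegative and have sum at most one. Select the index \(j\) with this probability and output \(\zeta=z_j/\sqrt m\). With the remaining probability, output \(\zeta=0\).

By (15), the overall probability of selecting \(j\) is the polynomial

\[
\theta_j(p)=\frac{\tau+\chi(p)\operatorname{Re}\sum_\xi\hat f_j(\xi)\,b_\xi(p)^m}{1+2\ell\tau},
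\]

whatever the policy. Thus \(\zeta\) is neutral.

**Step 5: its accuracy.** Let \(m\to\infty\), keeping \(\delta\), and hence \(\chi\) and \(n\), fixed. The block length \(L=m+n\) satisfies \(L/m\to1\), and

\[
b_\xi(p_0)^m\to e^{-\xi^T\Sigma\xi/2},\qquad m^{-1/2}\nabla(\chi b_\xi^m)(p_0)\to\chi(p_0)\,i\xi\,e^{-\xi^T\Sigma\xi/2}.
\]

Then let \(\delta\to0\), so that \(\tau\to0\) and \(\chi(p_0)\to1\). In this iterated limit,

\[
\theta_j(p_0)\to Ef_j(G),\qquad m^{-1/2}\nabla\theta_j(p_0)\to E\nabla f_j(G).
\]

Consequently \(\mu'(p_0)\to\Psi\) and \(L\,E_{p_0}\zeta\zeta^T\to\Gamma\). Since \(\operatorname{Cov}\zeta\preceq E\zeta\zeta^T\), the strict inequality (17) gives (5) for some \(\delta>0\) and some finite \(m\). ∎

### C. Proof of Proposition 2

**Part (a).** Fix \(\eta>0\). By continuity, the statistic of Lemma 2 has \(\mu'\) invertible and satisfies (5) at every point of some closed ball in \(\mathcal P\) around \(p_0\). Finitely many such balls cover \(\mathcal P\), and their statistics form the list for the tolerance \(\eta\). Estimator EN selects the first ball that contains \(\tilde p\). Let \(L_*\) be the largest block length in the list.

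Given \(\tilde p\), let \(W=\tilde p+\mu'(\tilde p)^{-1}(\zeta-\mu(\tilde p))\). The moments of \(\zeta\) are polynomials and \(V\) is Lipschitz. Hence, for all \(p,\tilde p\in\mathcal P\),

\[
|E_pW-p|\le C|p-\tilde p|^2,\qquad L\operatorname{tr}\operatorname{Cov}_pW\le V(p)+\eta+C|p-\tilde p|,
\]

where \(C\) depends on \(\eta\).

Consider a stage of length \(n\), with \(k=\lceil n^{3/4}\rceil\) pilot readings. The pilot outputs are bounded, independent and unbiased. Projection onto \(\mathcal P\) does not increase the distance to \(p\), so \(E|\tilde p-p|^4\le Ck^{-2}\). Given \(\tilde p\), the stage estimate \(U\) is an average of \(\lfloor(n-k)/L\rfloor\) independent copies of \(W\). Therefore

\[
E_p|U-p|^2\le\frac{V(p)+\eta+Ck^{-1/2}}{n-k-L_*}+\frac C{k^2},\qquad |E_pU-p|\le\frac Ck .
\]

For all \(n\ge n_0(\eta)\) and all \(p\), it follows that

\[
nE_p|U-p|^2\le V(p)+2\eta,\qquad|E_pU-p|\le n^{-2/3}. \tag{18}
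\]

Choose tolerances \(\eta_j\to0\) so slowly that \(n_j\ge n_0(\eta_j)\) for all but finitely many \(j\). In the exceptional stages, let \(U_j\) be the average of the outputs of Lemma 1. The \(U_j\) are independent, and their laws do not depend on the policy. Thus EN is neutral.

Let \(t_r=\sum_{j\le r}n_j\), which is of order \(r^5\). For \(t_r\le t<t_{r+1}\), the bounds (18) give, uniformly in \(p\),

\[
E_p|\hat P_t-p|^2\le\frac{C+\sum_{j\le r}n_j(V(p)+2\eta_j)}{t_r^2}+\Big(\frac{\sum_{j\le r}n_j^{1/3}}{t_r}\Big)^2=\frac{V(p)+o(1)}{t_r}+O(r^{-16/3}).
\]

Since \(t_{r+1}/t_r\to1\), this proves (6). The estimate changes only at the times \(t_r\), and \(\sum_r1/t_r<\infty\). Hence \(\hat P_t\to p\) with probability one.

**Part (b).** Fix an interior point \(p_0\in O\) and \(\eta>0\). Choose a prior \(\lambda\) as in (1), supported in a ball around \(p_0\) inside \(O\). Take the ball so small that \(|V-V(p_0)|\le\eta\) on it and

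\[
\Big(\int\Sigma_s(p)^{-1}d\lambda\Big)^{-1}\succeq\Sigma_s(p_0)-\eta I\quad\text{for all }s.
\]

Let \(\mathcal R_t\) be the left side of (1) for \(\hat P_t\). By neutrality, it is the same matrix for all parked policies. Applying (1) to each of them gives, for large \(t\),

\[
t\mathcal R_t\succeq\Big(\int\Sigma_s(p)^{-1}d\lambda+\mathcal I_\lambda/t\Big)^{-1}\succeq\Sigma_s(p_0)-2\eta I\quad\text{for all }s.
\]

Thus \(t\mathcal R_t+2\eta I\) is feasible in (3), and \(t\operatorname{tr}\mathcal R_t\ge V(p_0)-2\eta(D-1)\). A supremum is at least an average, and \(\eta\) is arbitrary, so (7) follows.

**Part (c).** By (2), the variables \(X_t-p\) are martingale differences. The projected average of \(X_1,\dots,X_t\) therefore has mean square error at most \(V_0(p)/t\) under every policy. For the lower bound, repeat the argument of part (b) with the single pose that maximizes \(\operatorname{tr}\Sigma_s(p_0)\), and take traces. ∎

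### D. Proof of Proposition 3

For \(j\ne k\), put \(u_{jk}=(\kappa e_j-e_k)/(\kappa-1)\). Then \(|u_{jk}|=R\) and \(A^{jk}u_{jk}=e_j\). It is first shown that, for every reliable \(A\),

\[
\text{each column of }A^{-1}\text{ lies in the convex hull of the }u_{jk}. \tag{19}
\]

Let \(f\in\mathbb R^D\) and \(g=A^{-T}f\), so that \(f_i=\sum_yA_{yi}g_y\). Denote largest and smallest coordinates by the subscripts \(+\) and \(-\). Evaluating \(f_i\) at the indices where \(g\) is extreme gives

\[
f_+\ge\alpha g_++(1-\alpha)g_-,\qquad f_-\le\alpha g_-+(1-\alpha)g_+ .
\]

Eliminating \(g_-\) yields

\[
\max_y f\cdot A^{-1}e_y=g_+\le\frac{\kappa f_+-f_-}{\kappa-1}=\max_{j\ne k}f\cdot u_{jk}.
\]

Since \(f\) is arbitrary, (19) follows. In particular \(|X_t|\le R\), and so \(V_0\le R^2\).

**Upper bound.** Fix a pose \(s\), a vector \(f\in H\) and \(\delta>0\), and condition on \(q_t=i\). The variable \(\Delta=f\cdot X_t-f_i\) has mean zero. By (19) and the Cauchy–Schwarz inequality,

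\[
\Delta^2\le R^2\max_{j\ne k}\big[(f_j-f_i)^2+(f_k-f_i)^2\big]\le\rho_i^2:=R^2\big[(1+\delta)|f|^2+2(1+\delta^{-1})f_i^2\big].
\]

By reliability, the law of \(\Delta\) is a mixture of a point mass, with weight \(\alpha\), and a law on \([-\rho_i,\rho_i]\). Because the mean is zero, the point mass lies within \(\rho_i/\kappa\) of the origin. Hence

\[
E\Delta^2\le\alpha\rho_i^2/\kappa^2+(1-\alpha)\rho_i^2=\rho_i^2/\kappa .
\]

The law of total variance now gives

\[
f^T\Sigma_s(p)f\le(1+\delta)\Lambda|f|^2+\big[1+2(1+\delta^{-1})\Lambda\big]\sum_ip_if_i^2 .
\]

The quadratic form on the right does not depend on \(s\), so it is feasible in (3). Its trace on \(H\) is at most \((1+\delta)\Lambda(D-1)+1+2(1+\delta^{-1})\Lambda\). The choice \(\delta=\sqrt{2/(D-1)}\) gives the upper bound in (8).

**Lower bound.** Let \(\Sigma\) be feasible in (3), extended by zero on the constant vectors. With the sensor \(A^{jk}\), the reading \(j\) has probability between \(1-\alpha\) and \(\alpha\), and on that event \(X_t=u_{jk}\). A variable with an atom of mass \(r<1\) at distance \(c\) from its mean has variance at least \(c^2r/(1-r)\). Applying this to \(u_{jk}\cdot X_t\) gives

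\[
u_{jk}^T\Sigma u_{jk}\ge\kappa^{-1}(R^2-u_{jk}\cdot p)^2 .
\]

The average of \(u_{jk}\cdot p\) over ordered pairs is \(1/D\). Moreover,

\[
\sum_{j\ne k}u_{jk}u_{jk}^T=\frac{[(D-1)(\kappa^2+1)+2\kappa]I-2\kappa\mathbf 1\mathbf 1^T}{(\kappa-1)^2}\preceq DR^2I .
\]

Summing over pairs and using Jensen's inequality yields

\[
DR^2\operatorname{tr}\Sigma\ge D(D-1)\,\kappa^{-1}(R^2-1/D)^2,
\]

which is the lower bound in (8). ∎

### E. Proof of Proposition 4

**Part (a).** The only candidate is \(T_s=BA_s^{-1}\), whose columns sum to one. Condition (9) says exactly that \(Bu_{jk}\ge0\) for all \(j\ne k\). It is necessary because \(u_{jk}\) is a column of \((A^{jk})^{-1}\), and it is sufficient by (19).

**Part (b).** Let \(B_z\) be a nonzero row of a channel satisfying (9), with average entry \(\bar B_z\) and least entry \(l\). Its entries lie in \([l,\kappa l]\), so

\[
\frac1D\sum_i(B_{zi}-\bar B_z)^2\le(\kappa l-\bar B_z)(\bar B_z-l)\le\frac{(\kappa-1)^2}{4\kappa}\bar B_z^2 .
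\]

Also \(B_z\cdot p\ge D\bar B_z\min_ip_i\) and \(\sum_z\bar B_z=1\). The trace on \(H\) of the conditional Fisher matrix of one symbol therefore satisfies

\[
\sum_z\frac{\sum_i(B_{zi}-\bar B_z)^2}{B_z\cdot p}\le\frac{(\kappa-1)^2}{4\kappa\min_ip_i}.
\]

By the chain rule for Fisher information, the trace for \(t\) symbols is at most \(t\) times this bound. Apply (1), together with the inequality \(\operatorname{tr}\mathcal I^{-1}\ge(D-1)^2/\operatorname{tr}\mathcal I\) for positive definite \(\mathcal I\) on \(H\). Letting \(t\to\infty\), and then shrinking the support of the prior to the uniform distribution, gives (10). ∎
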